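# A Short Proof of Hardness for Constrained Pure Nash Equilibria in Coordination Games on DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a coordination game on a directed graph, each node picks a colour from its own list and is rewarded for every predecessor that picks the same colour. Simon and Wojtczak proved that deciding whether a partial colouring agrees with some pure Nash equilibrium is NP-complete, and that deciding whether it agrees with all of them is coNP-complete. Both results hold for unweighted DAGs without bonuses, with three colours and one constrained node. The first also holds with two colours and two constrained nodes. We reprove these results by two direct reductions from Independent Set, in which a comparison of payoffs replaces the simulation of Boolean formulae. For unweighted DAGs of out-degree at most one, we also shorten the known polynomial-time algorithm.

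## 1 Introduction

A game can have many pure Nash equilibria, and finding one of them says little about what a given player may do in the others. It is therefore natural to ask whether prescribed choices of some players occur in at least one equilibrium (the ∃NE problem) or in every equilibrium (the ∀NE problem).

Simon and Wojtczak (2017) studied these questions for *coordination games on directed graphs*. These are polymatrix games, that is, each payoff is a sum over pairwise interactions. The players are the nodes, their strategies are colours, and a player gains by matching its predecessors. One can think of customers who each want the product used by the people they follow. On a directed acyclic graph (DAG), an equilibrium is found by letting the players choose best responses in topological order. Nevertheless, their main result is that ∃NE is NP-complete and ∀NE is coNP-complete on unweighted DAGs without bonuses. It comprises Theorems 3 and 4 and Corollary 2 in the arXiv version of their paper.

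The original proofs evaluate a formula inside the game. They introduce a weighted gadget for AND and OR, represent each variable by two nodes, and add gates to test that these two nodes disagree. Further gates evaluate the clauses and collect the results. Two different output gadgets then bring the query down to one node, one for ∀NE and one for ∃NE. Finally, the weights are simulated by additional nodes.

In this paper we prove the same results without these ingredients. The key step is to let a single player see all the others. Given an undirected graph and a number $k$, the players representing vertices select a set $I$. The observing player earns $|I|$ from one of its two colours. From the other it earns $k$, plus at least one for each edge inside $I$. So it can keep the first colour only if there is an independent set of size $k$. This one game settles both three-colour problems, and an equally small game settles the two-colour problem.

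**Related work.** Coordination games on undirected graphs were analysed by Apt et al. (2017). For directed graphs, Apt, Simon, and Wojtczak (2016; 2019) showed that the existence of a pure equilibrium is NP-complete. Their reduction from 3-SAT needs cycles. Questions about the possible and unavoidable choices of a single node were studied by Apt and Markakis (2011) in a threshold model of product diffusion. We know of no earlier proof of the hardness results for DAGs other than the one by Simon and Wojtczak (2017).

Several of our devices are borrowed. Nodes without predecessors as free choices, nodes with one colour as constants, and copy nodes for lowering the out-degree all appear in that proof. Representing vertices and edges by players is standard. For instance, Deligkas et al. (2023) do so for hypergraph transversals, to show that finding a welfare-optimal equilibrium of an undirected two-action coordination game is NP-hard. Making a set independent by deleting an endpoint of each edge inside it is the classical alteration argument (Alon and Spencer 2016, Chapter 3). What we add is the two games of Section 3.

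## 2 Background

Let $G=(V,E)$ be a directed graph without self loops or parallel edges, and let $M$ be a finite set of colours. Put $n=|V|$ and $m=|M|$. We write $N_i=\{j : j\to i\in E\}$ for the set of ***predecessors*** of node $i$. Each node $i$ has a nonempty list $C(i)\subseteq M$ and an integer ***bonus*** $\beta(i,c)$ for each colour $c$.

In the (unweighted) ***coordination game*** on $G$, a ***joint strategy*** $s$ gives each node $i$ a colour $s(i)\in C(i)$, and the payoff of $i$ is
$$p_i(s)=|\{j\in N_i : s(j)=s(i)\}|+\beta(i,s(i)).$$
The game is ***without bonuses*** if $\beta=0$. A colour in $C(i)$ is a ***best response*** of $i$ if no colour in $C(i)$ pays strictly more against the choices of the other nodes. A joint strategy is a (pure) ***Nash equilibrium*** if every node plays a best response.

We call a node ***fixed*** to $c$ if its list is $\{c\}$. Fixed nodes always play a best response. In a game without bonuses, so do all nodes with no predecessors.

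A ***query*** $q$ prescribes a colour $q(i)\in C(i)$ for each node of a nonempty set $Q\subseteq V$. It is a ***singleton*** query if $|Q|=1$. Given a game and a query, we consider two questions.

*(∃NE problem)* Does $s|_Q=q$ hold for some Nash equilibrium $s$?

*(∀NE problem)* Does $s|_Q=q$ hold for all Nash equilibria $s$?

A given joint strategy can be tested in polynomial time, so ∃NE is in NP and ∀NE is in coNP. For hardness we use only the NP-completeness of ***Independent Set*** (Garey and Johnson 1979): given a simple undirected graph $H=(U,F)$ and an integer $k$ with $1\le k\le |U|$, decide whether $H$ has $k$ pairwise nonadjacent vertices.

| Class of unweighted DAGs | Result | Proved in |
|---|---|---|
| 3 colours, no bonuses, singleton query | ∃NE NP-complete, ∀NE coNP-complete | Theorem 1 |
| 2 colours, no bonuses, query on two nodes | ∃NE NP-complete | Theorem 2 |
| either class above, with out-degree $\le 2$ | as above | Corollary 1 |
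| out-degree $\le 1$ | ∃NE and ∀NE in $O(n^2m^2)$ | Theorem 3 |

*Table 1: The results proved in this paper. The last row counts arithmetic operations.*

## 3 Graphs with Two or Three Colours

Fix an instance $H=(U,F)$, $k$ of Independent Set. Both games below have a node for each vertex and each edge of $H$, and we identify these nodes with the elements of $U$ and $F$. Each game is given by a table in which the predecessors of a node lie in earlier rows. Hence its graph is a DAG, and it has size $O(|U|+|F|)$.

We begin with three colours, $0$, $1$ and $\star$.

**Theorem 1.** *For unweighted DAGs with three colours, no bonuses and singleton queries, ∃NE is NP-complete and ∀NE is coNP-complete.*

**Proof.** Consider the following game.

| Nodes | List | Predecessors |
|---|---|---|
| $f_1,\dots,f_k$ | $\{\star\}$ | none |
| each $v\in U$ | $\{0,1\}$ | none |
| each $uv\in F$ | $\{1,\star\}$ | $u,\ v,\ f_1$ |
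| $z$ | $\{0,\star\}$ | all other nodes |

For a joint strategy, let $I\subseteq U$ be the set of vertices coloured $0$, and let $B\subseteq F$ be the set of edges coloured $\star$. Only the last two rows impose equilibrium conditions:

- An edge earns $1$ from colour $\star$. From colour $1$ it earns the number of its endpoints outside $I$.
- Node $z$ earns $|I|$ from colour $0$ and $k+|B|$ from colour $\star$.

We claim that $z$ has colour $0$ in some Nash equilibrium iff $H$ has an independent set of size $k$.

(⇒) In such an equilibrium, every edge with both endpoints in $I$ belongs to $B$, and $|I|\ge k+|B|$. Delete from $I$ one endpoint of each edge inside $I$. What remains is independent and has at least $|I|-|B|\ge k$ vertices.

(⇐) Give colour $0$ to $z$ and to an independent set of size $k$. Give colour $1$ to the other vertices and to all edges. Each edge has an endpoint coloured $1$, so it plays a best response. So does $z$, which earns $k$ from either colour.

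Thus ∃NE is NP-hard with the query $q(z)=0$. Since $z$ has only two colours, the ∀NE query $q(z)=\star$ holds iff $H$ has no independent set of size $k$. So ∀NE is coNP-hard. □

With two colours, we use one node to test independence and another to test size.

**Theorem 2.** *For unweighted DAGs with two colours and no bonuses, ∃NE is NP-complete, even for queries on two nodes.*

**Proof.** Consider the following game, with the query $q(y)=1$, $q(z)=0$.

| Nodes | List | Predecessors |
|---|---|---|
| the fixed nodes used below | $\{0\}$ or $\{1\}$ | none |
| each $v\in U$ | $\{0,1\}$ | none |
| each $uv\in F$ | $\{0,1\}$ | $u,\ v$ |
| $y$ | $\{0,1\}$ | all of $F$, and $\lvert F\rvert$ nodes fixed to $0$ |
| $z$ | $\{0,1\}$ | all of $U$, $\lvert U\rvert-k$ nodes fixed to $0$, and $k$ nodes fixed to $1$ |

Again let $I$ be the set of vertices coloured $0$. Then:

- Colour $1$ is a best response of an edge iff the edge has an endpoint outside $I$.
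- Colour $1$ is a best response of $y$ iff all edges are coloured $1$.
- Colour $0$ is a best response of $z$ iff $|I|+(|U|-k)\ge(|U|-|I|)+k$, that is, iff $|I|\ge k$.

So in any Nash equilibrium that agrees with $q$, the set $I$ is independent and has at least $k$ vertices. Conversely, given an independent set of size $k$, give colour $0$ to this set and to $z$, and colour $1$ to all other nodes that are not fixed. By the same three facts, this is a Nash equilibrium that agrees with $q$. □

This completes the proof of the main result. Simon and Wojtczak also remark that copying nodes brings the out-degree down to two. Their observation applies to our games as well.

**Corollary 1.** *Theorems 1 and 2 remain true when every node has out-degree at most two.*

**Proof.** Let node $i$ have successors $j_1,\dots,j_d$, where $d>2$. Remove its outgoing edges. Add a path $i=i_1\to i_2\to\dots\to i_d$ whose new nodes have the list $C(i)$, and add the edges $i_t\to j_t$ for $1\le t\le d$. The graph stays acyclic. The unique best response of a new node is the colour of its predecessor. When all new nodes have the colour of $i$, each old node earns from each colour what it earned before. So the equilibria of the old game are exactly the restrictions of those of the new one. Treating every such node $i$ in turn increases the size by a constant factor. □

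## 4 DAGs with Out-Degree at Most One

Unless P = NP, the bound in Corollary 1 cannot be lowered. Simon and Wojtczak (2017, Theorems 8 and 9) solve both problems on unweighted DAGs of out-degree at most one with $O((nm)^{2.5})$ operations. We keep their dynamic programme, but use capacities where they prune and replicate colours. This shortens the analysis and improves the bound. Section 3 does not depend on this section.

**Theorem 3.** *For unweighted DAGs of out-degree at most one, with arbitrary integer bonuses, ∃NE and ∀NE can be solved with $O(n^2m^2)$ arithmetic operations.*

**Proof.** Let $T_i$ consist of $i$ and all nodes with a path to $i$. This set is closed under predecessors, so it carries a game with unchanged payoffs. Let $X(i)$ be the set of colours that $i$ takes in those equilibria of this game that agree with $q$ on $Q\cap T_i$. The sets $T_r$, for nodes $r$ with no successor, partition $V$. So the answer to ∃NE is yes iff $X(r)\neq\emptyset$ for each such $r$.

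We compute the sets $X(i)$ in topological order. Take $c\in C(i)$, with $c=q(i)$ if $i\in Q$. The sets $T_j$ for $j\in N_i$ partition $T_i\setminus\{i\}$, so their equilibria can be chosen independently. Hence $c\in X(i)$ iff each $j\in N_i$ can be given a colour from $X(j)$ so that $c$ is a best response of $i$.

Switching a predecessor to $c$ keeps $c$ a best response. We may therefore give colour $c$ to every $j\in N_i$ with $c\in X(j)$. Let $a$ be the number of these nodes. The remaining predecessors must be coloured so that each $c'\in C(i)\setminus\{c\}$ is used at most
$$b(c')=a+\beta(i,c)-\beta(i,c')$$
times. Colours $c'\notin C(i)$ are unrestricted, so for them we put $b(c')=d_i$, where $d_i=|N_i|$.

If some $b(c')$ is negative, then $c\notin X(i)$. Otherwise build a flow network with source $\sigma$ and sink $\tau$. It has unit-capacity arcs $\sigma\to j$ and $j\to c'$ for each remaining predecessor $j$ and each $c'\in X(j)$. It also has an arc $c'\to\tau$ of capacity $b(c')$ for each $c'\ne c$. The required colourings correspond to the integral flows that saturate all arcs leaving $\sigma$.

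The network has size $O((d_i+1)m)$, and the augmenting path method (Ford and Fulkerson 1962) finds an integral maximum flow after at most $d_i$ augmentations. So one pair $(i,c)$ costs $O((d_i+1)^2m)$ operations. Since $\sum_i(d_i+1)\le 2n$, the total is $O(n^2m^2)$.

For ∀NE, compute the sets $X(i)$ while ignoring the query. Every equilibrium on $T_i$ extends to the whole game, by letting the other nodes choose best responses in topological order. So $X(i)$ is now the set of colours that $i$ takes in the equilibria of the whole game. The answer is yes iff $X(i)=\{q(i)\}$ for all $i\in Q$. □

## 5 Conclusions

The hardness of ∃NE and ∀NE on unweighted DAGs without bonuses can be read off from the payoffs in two small games. With three colours, the choice of a single player already expresses Independent Set, and the two problems become complements of each other at that player.

Unless P = NP, the number of colours in Theorem 1 and the size of the query in Theorem 2 are the least possible. Indeed, with two colours both ∀NE and singleton ∃NE are solvable in polynomial time (Simon and Wojtczak 2017). We have not revisited those algorithms, or the results of that paper on simple cycles and colour complete graphs.
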